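# How Many Samples Do Flat Minima Need in High Dimension?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent is stable only at minima of small curvature, and this flatness is a common explanation of generalization. For two-layer ReLU networks with biases, the known rates treat the input dimension $d$ as a constant.

We let $d$ grow, take Gaussian inputs, and find the sample size at which flatness starts to guarantee generalization. For a curvature bound $S=e^{o(d)}$, the thresholds are as follows, each sharp on the logarithmic scale.

- If the top Hessian eigenvalue is at most $S$ and the width $m$ is superpolynomial, the threshold is $\min\{m,\kappa^d\}$, where $\kappa=e^{1/\sqrt2}\sqrt{(1+\sqrt2)/2}\approx2.228$.
- If the Hessian trace is at most $S$ and the width is unlimited, it is $e^{d/2}\approx1.649^d$.
- If rarely firing neurons are also excluded, the trace threshold falls to $\exp(\sqrt{d\ln S})$ for superpolynomial $S$.

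Above each threshold, the generalization gap vanishes for every network in the class. Below it, the class contains global minima with test error $1-o(1)$. At polynomial width, flatness improves on parameter counting by at most a polylogarithmic factor.

## 1 Introduction

An over-parameterized network has many global minima, and only some of them predict well. A long-standing proposal is that flat minima are good [HS97]. Flatness is also tied to the optimizer. A minimum is linearly stable for gradient descent with step size $\eta$ exactly when its top Hessian eigenvalue is at most $2/\eta$ [WME18]. Stability of SGD bounds the Hessian trace [WS23], and label noise penalizes the trace [BGVV20].

Liang, Qiao, Wang and Parhi [LQWP25] asked how well the stable minima of two-layer ReLU networks perform in high dimension. For inputs uniform on a ball, they placed the worst-case generalization gap between $n^{-2/(d+1)}$ and $n^{-1/(2d+4)}$, where $n$ is the sample size. These rates point to a curse of dimensionality. However, they hide factors that depend on $d$, so they do not give the sample complexity as $d$ grows. They also do not compare flatness with the trivial guarantee from counting parameters. This leaves the following question.

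> *In high dimension, how many samples are needed before every flat minimum generalizes, and when is this fewer than the number of parameters?*

We answer it for Gaussian inputs.

- **Top eigenvalue (Theorem 6.1).** The threshold is $\min\{m,\kappa^d\}$. So stability of gradient descent is no better than parameter counting until the width reaches $\kappa^d$, and further width costs nothing. The bad minima exist for every bounded teacher network and are sharper than the teacher by only $o(1)$.
- **Trace (Theorem 6.2).** The threshold is $e^{d/2}$. The two standard notions of flatness are therefore exponentially far apart in sample complexity.
- **Rare neurons (Theorem 6.3).** Under a polynomial trace bound, $\exp(O(\sqrt{d\ln d}))$ samples suffice at any width, provided each neuron fires on polynomially many training points. Under the top-eigenvalue bound, the same restriction leaves the sample complexity exponential.
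- **Polynomial width (Theorem 6.4).** The threshold is $md$ up to logarithmic factors, with or without flatness.

**Generalization via stability.** Mulayoff, Michaeli and Soudry [MMS21] and Nacson et al. [NMO+23] showed that the top eigenvalue controls a weighted path norm. Qiao et al. [QZS+24] derived risk bounds from this for $d=1$, and [LQWP25] did so for fixed $d$. Liang, Cloninger, Parhi and Wang [LCPW26] treated more distributions by separating points of large and small half-space depth. These works test the Hessian against the constant function. Our Lemma 4.1 is the same kind of inequality with a general test function. For networks without biases, which behave differently, see [WS23, VTM26].

**Bad minima via sparse activation.** Wen, Li and Ma [WLM23] build flat memorizing networks with one neuron per training point, for data in convex position. A similar construction on the sphere appears in [LCPW26]. We also use one such neuron per point. For Gaussian data, however, a typical point lies inside the convex hull of the others once $n$ passes about $e^{d/2}$ (see [BGP24] for such thresholds). Our main construction works exponentially beyond that size.

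## 2 Challenges and Techniques

**Challenge 1: Where does the Hessian see a neuron?** A neuron with a large threshold fires mostly on inputs of unusually large norm. These inputs barely affect the test error, but they dominate the curvature. The constant test function misses this and loses an exponential factor.

**Solution 1.** We measure error on the typical ball $|x|^2\le(1+o(1))d$, and curvature on the region $|x|^2\ge(1+\sqrt2)d$. This bounds the total weight of the relevant neurons by about $\kappa^d$. For the trace, the same effect shows that neurons with threshold above about $(4d\ln S)^{1/4}$ have little influence on the typical ball, unless they are rare.

**Challenge 2: How can points deep inside the data be fitted exactly?** A neuron that corrects the output at one training point also fires on exponentially many others. Those need corrections too, and the corrections grow exponentially.

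**Solution 2.** Each correction disturbs only points of larger norm, so the process stops after a constant number of generations. We bound the weight of each generation at each radius. If the process starts from neurons with threshold $\sqrt{(2-\sqrt2)d}$, the weights stay within the curvature budget at every radius, up to the sample size given by Solution 1.

## 3 Preliminaries

**Notations.** Limits are taken as $d\to\infty$, and "whp" means with probability $1-o(1)$. The letter $C$ denotes constants, and $\sigma(t)=t_+=\max\{t,0\}$. We write $P$ for $\mathcal N(0,I_d)$ and $P_n$ for the empirical measure, and use the same symbols for expectations. Put
$$\xi=\sqrt{\tfrac{\ln d}{d}},\qquad \rho=\sqrt{(1+\xi)d},\qquad T=\{|x|\le\rho\},\qquad T_0=\{x:\ \big||x|^2/d-1\big|\le\xi\}.$$
Both sets have probability $1-o(1)$.

Section 3.1 defines the problem, and Section 3.2 collects the estimates we use.

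### 3.1 Problem Formulation

The samples $(x_i,y_i)_{i\le n}$ are independent copies of $(X,Y)$, where $X\sim P$ and $Y\in[-1,1]$.

**Definition 3.1 (Network, flatness and risk).** Let
$$f_\theta(x)=a_0+\sum_{r=1}^m a_r\,\sigma(\langle w_r,x\rangle-t_r),\qquad L(\theta)=\frac1{2n}\sum_{i=1}^n(f_\theta(x_i)-y_i)^2 .$$
We consider only parameters with $\langle w_r,x_i\rangle\ne t_r$ for all $r,i$, so that $\nabla^2L(\theta)$ exists. Let $\lambda(\theta)$ be its top eigenvalue and $\tau(\theta)$ its trace. Both are at least 1 because of $a_0$.

Let $\bar f_\theta$ be $f_\theta$ clipped to $[-1,1]$. The test error is $R(\theta)=\mathbb E(\bar f_\theta(X)-Y)^2$. The *gap* is the absolute difference between $R(\theta)$ and its empirical version.

**Definition 3.2 (Threshold).** A class of networks, which may depend on the data,

- *generalizes* at $n=n(d)$ if, for every choice of label distributions, its largest gap tends to 0 in probability;
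- *fails* at $n$ if, for $Y\equiv0$, it whp contains a $\theta$ with $L(\theta)=0$ and $R(\theta)\ge1-o(1)$.

It has *threshold* $n^*$ if, for every fixed $\epsilon\in(0,1/2)$, it generalizes when $n\ge(n^*)^{1+\epsilon}$ and fails when $(n^*)^\epsilon\le n\le(n^*)^{1-\epsilon}$.

Lemma 5.1 shows that zero labels are only a convenience. Throughout, the curvature bound satisfies $S\ge2$ and $\ln S=o(d)$. A neuron is *rare* if it fires on fewer than
$$K=\lceil S\,d^3\ln^2n\rceil$$
training points.

We write a neuron with $w_r\neq0$ as $\beta_r\sigma_r$, where $\sigma_r(x)=\sigma(\langle v_r,x\rangle-b_r)$, $|v_r|=1$ and $\beta_r=a_r|w_r|$. We call $\beta_r$ its *weight* and $b_r$ its *threshold*, and put $\mathbf 1_r=\mathbf 1\{\sigma_r>0\}$. Neurons with $w_r=0$ only add a constant.

### 3.2 Gaussian Estimates

Define
$$c(y)=-\tfrac12\ln(1-y),\qquad I(s)=\tfrac12(s-1-\ln s),\qquad J(u,s)=I(s)+c(u/s)=\tfrac u2+I(s-u),$$
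with $c=\infty$ on $[1,\infty)$. For a uniform unit vector $v$, let $\mu(y)=\Pr[v_1>\sqrt y]$. Let $p(b)=P(X_1>b)$ and $\nu(b)=P(X_1>b,\ X\in T)$.

**Fact 3.3 (Standard tails).**

1. For $0\le y<1$, we have $e^{-c(y)(d-1)}/(C\sqrt d)\le\mu(y)\le e^{-c(y)(d-1)}$.
2. Both tails of $|X|^2/d$ at $s$ are at most $e^{-I(s)d}$. The upper tail equals $e^{-I(s)d+o(d)}$, uniformly for $s\in[1,4]$. Also $\Pr[\chi^2_l\le l-t]\le e^{-t^2/(4l)}$ for $t\ge0$.
3. For $b\ge0$, we have $e^{-b^2/2}/(C(1+b))\le p(b)\le e^{-b^2/2}$. For all $b$ and $0\le t\le3/(1+b_+)$, we have $p(b+t)\ge p(b)/C$.

Next define
$$\psi(u)=\min_{z>0}\Big[\frac{(1+z)u}{2}+\ln\frac{1+z}{2\sqrt z}\Big].$$
This function is concave and increasing, with $\psi(0)=0$ and $\psi(u)\le u$. At $u=1$ the minimizer is $z=\sqrt2-1$, so
$$\psi(1)=\ln\kappa=0.8012\ldots$$

**Fact 3.4.** For $\gamma>0$ and $0\le u<s$,
$$c(y)\ge\gamma y-\gamma+\tfrac12+\tfrac12\ln(2\gamma),\tag{1}$$
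$$J(u,s)+\gamma s\ge(\gamma+\tfrac12)u+\tfrac12\ln(1+2\gamma),\tag{2}$$
$$J(u,s)+c(u/s)\ge\psi(u).\tag{3}$$
Inequality (2) also holds for $\gamma=0$.

*Proof.* Apply $\ln t\le t-1$ with $t=2\gamma(1-y)$, $t=(1+2\gamma)(s-u)$ and $t=(1+z)(s-u)/2$, respectively. In the last case take $z=1/s$. ∎

In particular, $c(y)\ge y-0.154$ and $c(y)\ge2y-0.807$.

**Fact 3.5 (Relative VC bound; see [BBL05]).** Fix a measurable set $Z$, and let $n\ge d$. With probability at least $1-n^{-3}$, every half-space $H$ satisfies
$$|(P_n-P)(H\cap Z)|\le C\sqrt{P(H\cap Z)\,\frac{d\ln n}n}+C\,\frac{d\ln n}n .$$
The same bound holds for $|n^{-1}\sum_i\varepsilon_i\mathbf 1_{H\cap Z}(x_i)|$, where the $\varepsilon_i$ are independent random signs.

We use Fact 3.5 for only $O(d)$ sets $Z$, so whp it holds for all of them.

To count the neurons that fire on a point, we use Bernstein's inequality as in the sparsity lemma of [SYZ21].

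**Fact 3.6.** A binomial variable with mean $M$ exceeds $2M+Cd$ with probability at most $e^{-3d}$.

## 4 Generalization Above the Threshold

### 4.1 From Curvature to Weights

**Lemma 4.1.** For every network and every function $\varphi\ge0$,
$$\sum_r|\beta_r|\,P_n[\varphi\mathbf 1_r]\,P_n[\varphi\sigma_r]\le\lambda(\theta)\,P_n\varphi^2,\qquad 2\sum_r|\beta_r|\,P_n\sigma_r\le\tau(\theta).$$

*Proof.* The outputs on the sample are locally affine in $(t_r)_r$, and also in $(a_r)_r$. The corresponding principal blocks of the Hessian are therefore the Gram matrices in $L^2(P_n)$ of $(a_r\mathbf 1_r)_r$ and $(|w_r|\sigma_r)_r$. Each has norm at most $\lambda(\theta)$. Hence both $\sum_ra_r^2(P_n[\varphi\mathbf 1_r])^2$ and $\sum_r|w_r|^2(P_n[\varphi\sigma_r])^2$ are at most $\lambda(\theta)P_n\varphi^2$. Cauchy–Schwarz gives the first claim.

The outputs are locally affine in each single parameter, so $\tau(\theta)=P_n|\nabla_\theta f_\theta|^2$. This is at least $\sum_rP_n[a_r^2\mathbf 1_r+|w_r|^2\sigma_r^2]$, and the second claim follows by AM–GM. ∎

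The next lemma is proved in Appendix A.

**Lemma 4.2 (Uniform convergence).** Let $\omega(b)=\sqrt{\nu(b)/n}+1/n$, and let $\Delta\le1$ be deterministic. If $n\ge d$, then whp every network with
$$\sum_{r:\,b_r<\rho}|\beta_r|\,\omega(b_r)\le\Delta$$
has gap at most $C\Delta d^{3/2}\ln n+o(1)$.

In the rest of this section, all sums run over neurons with $b_r<\rho$.

### 4.2 Bounded Top Eigenvalue

**Lemma 4.3.** The class $\{\lambda\le S\}$ generalizes when $n\ge\kappa^{(1+\epsilon)d}$.

*Proof.* Let $s_*=1+\sqrt2$ and $U=\{|x|^2\ge s_*d\}$. Direct computation gives
$$I(s_*)\le0.267,\qquad 2c(1/s_*)\le0.535,\qquad I(s_*)+2c(1/s_*)=\ln\kappa .$$
Put $u_r=\min\{1,(b_r)_+^2/d\}$.

Suppose that $\langle v_r,x\rangle>(b_r)_++1$ and that the part of $x$ orthogonal to $v_r$ has squared norm at least $(s_*-u_r)d$. Then $x\in U$ and $\sigma_r(x)>1$. By Fact 3.3,
$$P(U\cap\{\sigma_r>1\})\ge e^{-J(u_r,s_*)d-o(d)} .$$
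Since $J(u_r,s_*)<0.54$, Fact 3.5 gives the same bound for $P_n$. It also gives $P_n(U)\le3e^{-I(s_*)d}$. Lemma 4.1 with $\varphi=\mathbf 1_U$ now yields
$$\sum_r|\beta_r|e^{-E_rd}\le e^{o(d)},\qquad E_r=I(s_*)+2c(u_r/s_*).$$

We have $E_r\le\ln\kappa$. By convexity of $c$, we also have $E_r\le0.267+0.535u_r$. Fact 3.3 and (1) give $\nu(b_r)\le e^{(0.154-u_r)d+o(d)}$. Hence $e^{2E_rd}\nu(b_r)\le e^{0.76d+o(d)}\le\kappa^d$, and
$$\sum_r|\beta_r|\,\omega(b_r)\le e^{o(d)}\Big(\sqrt{\kappa^d/n}+\kappa^d/n\Big)=n^{-\Omega(1)}.$$
Lemma 4.2 finishes the proof. ∎

### 4.3 Bounded Trace

**Lemma 4.4.**

1. The class $\{\tau\le S\}$ generalizes when $n\ge e^{(1+\epsilon)d/2}$.
2. Its subclass with no rare neurons generalizes when $\ln n\ge\sqrt{d\ln S}+2\ln S+C\sqrt{d\ln d}$.

*Proof.* In Part 1, every neuron with $b_r<\rho$ has $np(b_r)\ge np(\rho)=n^{\Omega(1)}$. In Part 2, Fact 3.5 gives $np(b_r)\ge K/4$. In both cases, Facts 3.3 and 3.5 give
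$$P_n\sigma_r\ge d^{-1/2}P_n(\sigma_r>d^{-1/2})\ge p(b_r)/(C\sqrt d).$$
So Lemma 4.1 gives $\sum_r|\beta_r|p(b_r)\le CS\sqrt d$. By Lemma 4.2, it suffices to show that
$$S\,d^2\ln n\left(\sqrt{\frac{\nu(b)}{p(b)}}\cdot\frac1{\sqrt{np(b)}}+\frac1{np(b)}\right)\to0\tag{4}$$
uniformly over the thresholds $b$ that can occur. In Part 1 this holds because $\nu\le p$ and $Sd^2=n^{o(1)}$.

For Part 2, define $b_*>0$ by $b_*^2=2\sqrt{d\ln(Sd^2)}+\xi d+1$. If $b>b_*$, then
$$\frac{\nu(b)}{p(b)}\le\Pr\big[\chi^2_{d-1}\le(1+\xi)d-b_*^2\big]\le\frac1{Sd^2}.$$
Together with $np(b)\ge K/4$, this makes (4) of order $O(d^{-1/2})$.

If $b\le b_*$, then (4) is $O(d^{-1/2})$ as soon as $n/\ln^2n\ge S^2d^5/p(b_*)$. This follows from the assumption on $n$, because $\ln(1/p(b_*))\le\sqrt{d\ln S}+O(\sqrt{d\ln d})$. ∎

## 5 Bad Flat Minima Below the Threshold

### 5.1 Ghosts and Their Cost

A *ghost* is a finite sum of neurons $g$ such that $g(x_i)=0$ for all $i$ and $P(|g|\ge2)=1-o(1)$. Let $\lambda^\circ(g)$ and $\tau^\circ(g)$ be the top eigenvalue and the trace of $P_n[\nabla g\,\nabla g^\top]$, where the gradient is taken in the parameters of $g$. In all our constructions, almost surely no training point lies on a kink. Neurons of weight zero are dropped.

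**Lemma 5.1.** Let $Y=f_{\theta_0}(X)\in[-1,1]$ for a teacher network $\theta_0$, and let $g$ be a ghost. Then one of the two networks $f_{\theta_0}\pm g$ satisfies
$$L=0,\qquad R\ge1-o(1),\qquad\lambda\le\lambda(\theta_0)+\lambda^\circ(g),\qquad\tau=\tau(\theta_0)+\tau^\circ(g).$$

*Proof.* Both networks interpolate. So their Hessians equal $P_n[\nabla f\,\nabla f^\top]$, which gives the last two claims. Where $|g|\ge2$, the two clipped predictions are $1$ and $-1$, and their average loss is $1+Y^2$. ∎

The zero teacher has $\lambda=\tau=1$. To prove failure, it is therefore enough to build a ghost of small cost.

For the rest of this section, $n\le\kappa^d$. Since $I(4)>0.806>\ln\kappa$, whp every training point has $|x_i|^2\le4d$. Partition this ball into the shells
$$Z_s=\{sd-1<|x|^2\le sd\},\qquad s\in\{1/d,2/d,\dots,4\}.$$
By Fact 3.3, $P(Z_s)\le2e^{-I(s)d}$.

Two of our constructions draw at most $\kappa^d$ independent uniform directions. We have $\mu(0.98)\le e^{-1.9d}$ for large $d$. A union bound shows that whp
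$$\text{any two of these directions and the vectors }x_i/|x_i|\text{ have inner product at most }0.99.\tag{5}$$

We realize a neuron of weight $\beta_r$ and threshold $b_r\ge0$ with $|a_r|=|w_r|=\sqrt{|\beta_r|}$. Its parameter gradient at $x_j$ then has squared norm at most $9d|\beta_r|\mathbf 1_r(x_j)$. With the matrix $B_{jr}=\sqrt{|\beta_r|}\,\mathbf 1_r(x_j)$, we obtain
$$\lambda^\circ(g)\le\frac{9d}n\|B\|^2,\qquad\tau^\circ(g)\le9d\sum_r|\beta_r|\,P_n\mathbf 1_r.\tag{6}$$

**Lemma 5.2 (Cost of one group).** Let $n\ge d$. Whp the following holds for every network. Let $B'$ be obtained from $B$ by setting some entries to zero, so that the remaining entries belong to neurons with thresholds at least $\sqrt{ud}$. Call $\sum_r(B'_{jr})^2$ the *load* of $x_j$. Suppose that the load of each $x_j\in Z_s$ is zero if $u/s>0.99$, and at most $Ae^{-c(u/s)d}+h$ otherwise. Then
$$\frac{\|B'\|^2}n\le d^{O(1)}\Big(Ae^{-\psi(u)d}+\frac{Ae^{-c(u/4)d}}n+\frac hn+he^{-ud/2}\Big).$$

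*Proof.* There are $4d$ shells, so it suffices to bound the rows of one shell $Z_s$ with $u/s\le0.99$. By Cauchy–Schwarz, the squared norm of this block is at most its largest load times the largest number of nonzero entries in a column. By Facts 3.3 and 3.5, that number is at most $d^{O(1)}(ne^{-J(u,s)d}+1)$. Multiply out the two bounds. Then use (3), $c(u/s)\ge c(u/4)$ and $J(u,s)\ge u/2$. ∎

### 5.2 Ghosts from Silent Neurons

A neuron that fires on no training point adds no curvature. Part 1 below is the familiar convex-hull argument.

**Lemma 5.3.** Whp there is a ghost with $\lambda^\circ=\tau^\circ=0$ in each of the following cases.

1. The width is unlimited and $n\le e^{(1-\epsilon)d/2}$.
2. The width is $m$, with $d\le m\le d^{O(1)}$, and $n\le md/\ln^5d$.

*Proof.* For $x\in T_0$, the half-space $\{y:\langle y,x\rangle\ge|x|^2\}$ contains a training point with probability at most $ne^{-(1-\xi)d/2}=o(1)$. So whp the convex hull of the sample has mass $o(1)$. Its complement is a countable union of open half-spaces whose closures miss the sample. Finitely many of the corresponding neurons, with large positive weights, form a ghost. Part 2 is proved in Appendix D. ∎

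### 5.3 Ghosts from a Null Space

The next lemma is proved in Appendix B.

**Lemma 5.4.** Let $0<u\le0.6$ with $ud/\ln d\to\infty$. Put $Q=e^{c(u)d}$, and assume $n\le Q^{1.01}$. There is a factor $D=d^{O(1)}e^{O(u\xi d)}=Q^{o(1)}$ with the following property. Take $N=\lceil D\max\{n,Q\}\rceil$ neurons with threshold $\sqrt{ud}$ and independent uniform directions. Whp they form a ghost for some weights with $|\beta_r|\le D\sqrt{Q/N}$.

**Corollary 5.5.** Suppose $\ln n/\ln d\to\infty$ and $n\le e^{0.45d}$. Then whp there is a ghost of width $n^{1+o(1)}$ with $\lambda^\circ=o(1)$. If also $n\ge e^{\epsilon d}$, it has no rare neurons.

*Proof.* Choose $u$ so that $Q=n$. Then $u<0.6$, $N=n^{1+o(1)}$, and all weights are at most $n^{o(1)}$. By (5) and Fact 3.6, Lemma 5.2 applies with $A=n^{1+o(1)}$ and $h=n^{o(1)}$.

Concavity gives $\psi(u)\ge0.8u$, and convexity gives $c(u)\le0.77u$. So all four terms in Lemma 5.2 are $e^{-\Omega(ud)}$, and (6) gives $\lambda^\circ=o(1)$.

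Finally, $np(\sqrt{ud})\ge e^{(c(u)-u/2)d}/(C\sqrt d)$. This is $e^{\Omega(d)}$ when $n\ge e^{\epsilon d}$, whereas $K=e^{o(d)}$. By Fact 3.5, no neuron is rare. ∎

**Corollary 5.6.** Suppose $\ln S/\ln d\to\infty$ and $\epsilon\sqrt{d\ln S}\le\ln n\le(1-\epsilon)\sqrt{d\ln S}$. Then whp there is a ghost with no rare neurons and $\tau^\circ=o(S)$.

*Proof.* Here $K=S^{1+o(1)}=n^{o(1)}$. Choose $b=\sqrt{ud}$ with $p(b)=4K/n$. By Fact 3.5, every neuron with this threshold fires on between $K$ and $8K$ training points.

We have $ud=(2+o(1))\ln n$. Hence $u\to0$, $Q=n^{1+o(1)}$ and $D=S^{o(1)}$. For large $d$,
$$Q\,p(b)\le e^{(c(u)-u/2)d}=e^{(1+o(1))u^2d/4}\le S^{1-\epsilon}.$$
In particular $Q\le n$. Lemma 5.4 and (6) give
$$\tau^\circ\le Cd\,D\sqrt{QN}\,p(b)\le S^{o(1)}\sqrt{Qp(b)\cdot np(b)}\le S^{1-\epsilon/2+o(1)}.\qquad∎$$

### 5.4 Ghosts from a Cascade of Corrections

Let $\alpha=(\ln n)/d$ and $u_0=2-\sqrt2$, so that $c(u_0)=0.4406\ldots$ We define two sequences of functions on $[u_0,4]$. In the construction, $h_k(s)$ will bound the exponent of a single weight in generation $k$ and shell $s$. The function $\Lambda_k(s)$ will bound the exponent of the sum of these weights.

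Set $h_0\equiv c(u_0)-\alpha$. Set $\Lambda_0(u_0)=c(u_0)$ and $\Lambda_0=-\infty$ elsewhere. For $k\ge1$, put
$$h_k(s)=\max\Big\{h_{k-1}(s),\ \sup_{u_0\le u<s}\big[\Lambda_{k-1}(u)-c(u/s)\big]\Big\},\qquad\Lambda_k(s)=\alpha-I(s)+h_k(s).$$
Each $h_k$ is nondecreasing. The following claim is proved in Appendix C.

**Claim 5.7.** Let $0.45\le\alpha\le(1-\epsilon)\ln\kappa$ and $\delta=\min\{0.003,\ \epsilon\ln\kappa\}$. For all $k\ge0$ and $u\in[u_0,4]$:

- (a) $\Lambda_k(u)\le\psi(u)-\delta$.
- (b) $\Lambda_k(u)-c(u/4)\le\alpha-\delta$.
- (c) $h_k(u)\le\min\{\alpha,u/2\}-\delta$.
- (d) If $k\ge1$, then $\Lambda_k(u)\le\max\{c(u_0)-I(u),\ 2u-1\}$.

**Lemma 5.8.** If $e^{0.45d}\le n\le\kappa^{(1-\epsilon)d}$, then whp there is a ghost of width at most $201n$ with $\lambda^\circ=o(1)$.

*Proof.*

**Construction.** Draw $n$ independent uniform directions $v_r$. Define the *base* $g_0$ and the *spikes* $\pi_i$ by
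$$g_0(x)=e^{h_0d}\sum_{r=1}^n\sigma\big(\langle v_r,x\rangle-\sqrt{u_0d}\big),\qquad\pi_i(x)=\sqrt d\;\sigma\Big(\frac{\langle x_i,x\rangle}{|x_i|}-|x_i|+\frac1{\sqrt d}\Big).$$
Then $\pi_i(x_i)=1$. Put
$$W^{(1)}_j=g_0(x_j),\qquad W^{(k+1)}_j=\sum_{i\ne j}W^{(k)}_i\pi_i(x_j),\qquad g=g_0+\sum_{k\ge1}(-1)^k\sum_iW_i^{(k)}\pi_i .$$
By (5) and induction, $W_j^{(k)}>0$ implies $|x_j|^2\ge u_0d/0.99^k$. Since $|x_j|^2\le4d$, all generations $k\ge200$ vanish. The sum for $g(x_j)$ telescopes:
$$g(x_j)=W_j^{(1)}+\sum_{k\ge1}(-1)^k\big(W_j^{(k)}+W_j^{(k+1)}\big)=0 .$$

**Weights.** Let group $(0,u_0)$ be the base. For $k\ge1$, let group $(k,u)$ consist of the generation-$k$ spikes with $x_i\in Z_u$. There are $O(d)$ groups.

Squared thresholds in group $(k,u)$ are at least $ud-5$. By (5), a neuron of this group can fire on a training point in $Z_s$, other than its own point, only if $u/s\le0.99$. On that range $c$ is Lipschitz, as is $\psi$. So the shift by 5 changes all estimates below by constant factors.

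We show by induction on $k\geq 1$ that whp
$$W_j^{(k)}\le e^{h_k(s)d+o(d)}\quad\text{for all }x_j\in Z_s,\ s\ge u_0.\tag{7}$$
Condition on $x_j\in Z_s$, and let $u/s\le0.99$. The number of $i\neq j$ with $x_i\in Z_u$ and $\pi_i(x_j)>0$ is binomial, with mean at most $e^{(\alpha-I(u)-c(u/s))d+o(d)}$. The number of base neurons that fire on $x_j$ is binomial, with mean at most $e^{(\alpha-c(u_0/s))d+o(d)}$. Apply Fact 3.6 with a union bound over $j$ and $u$.

Suppose that $k=0$ or that (7) holds for $k$. Then the load that group $(k,u)$ places on $x_j$, excluding the spike $\pi_j$, is at most
$$e^{o(d)}\Big(e^{(\Lambda_k(u)-c(u/s))d}+e^{h_k(u)d}\Big).\tag{8}$$
A neuron of unit weight outputs at most $2\sqrt d$ on the sample. Summing (8) over $u$ and using $h_k(u)\le h_k(s)$ gives (7) for $k+1$.

**Curvature.** The entries of $B$ that pair a spike with its own point form fewer than 200 diagonal matrices. By (7) and Claim 5.7(c), each has squared norm at most $ne^{-\delta d+o(d)}$.

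For the remaining entries of group $(k,u)$, apply Lemma 5.2 with the loads (8). Claim 5.7(a) bounds the first term, (b) the second, and (c) the last two. Each term is at most $e^{-\delta d+o(d)}$. By (6), $\lambda^\circ(g)\le e^{-\delta d+o(d)}$.

**Test points.** For $x\in T_0$, the number of base neurons with $\sigma_r(x)\ge1$ is binomial with mean $e^{(\alpha-c(u_0))d+o(d)}\to\infty$. So whp $g_0(X)\ge e^{-o(d)}$.

By Markov's inequality, whp every shell $Z_u$ contains at most $d^2nP(Z_u)$ training points. So group $(k,u)$ has total weight at most $e^{\Lambda_k(u)d+o(d)}$. For $k\ge1$, the expectation of its output times $\mathbf 1_T$ is at most
$$\exp\big(\Lambda_k(u)d-c(u')(d-1)+o(d)\big),\qquad u'=\frac{u-5/d}{1+\xi}=u-o(1).$$
We check both branches of Claim 5.7(d).

- By (1), $2u-1-c(u')\le-0.19+o(1)$.
- We have $c(u_0)-I(u)-c(u')\le-0.04+o(1)$. For $u\le0.65$, use $I(u)\ge0.04$ and $c(u')\ge c(u_0)-o(1)$. For $u>0.65$, use $c(0.65)>0.52$.

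So whp the spikes contribute at most $e^{-0.03d}$ at $X$, and $g(X)\ge e^{-o(d)}$.

Multiplying all weights by $e^{\delta d/2}$ gives a ghost with $\lambda^\circ\le e^{-\delta d/2+o(d)}$. ∎

## 6 Main Results

Recall that $S\ge2$, $\ln S=o(d)$ and $\kappa=e^{1/\sqrt2}\sqrt{(1+\sqrt2)/2}$.

For comparison, networks of width $m$ have pseudo-dimension $O(md\ln(md))$ [BHLM19]. With no flatness assumption, they therefore generalize when $n/(md\ln(md))\to\infty$.

**Theorem 6.1 (Top eigenvalue).** Let $\ln m/\ln d\to\infty$, where $m=\infty$ is allowed. The networks of width at most $m$ with $\lambda\le S$ have threshold
$$n^*=\min\{m,\kappa^d\}.$$
Moreover, let $(n^*)^\epsilon\le n\le(n^*)^{1-\epsilon}$, and let the labels come from any teacher network with values in $[-1,1]$. Then whp one can add $n^{1+o(1)}$ neurons to the teacher to get a global minimum with test error at least $1-o(1)$, while raising $\lambda$ by $o(1)$.

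*Proof.* If $n\ge(n^*)^{1+\epsilon}$, then either parameter counting or Lemma 4.3 applies. Below the threshold, use Corollary 5.5 when $n\le e^{0.45d}$ and Lemma 5.8 otherwise. The ghost has width $n^{1+o(1)}\le m$, and Lemma 5.1 applies. ∎

**Theorem 6.2 (Trace).** The networks of unlimited width with $\tau\le S$ have threshold $e^{d/2}$.

*Proof.* Combine Lemma 4.4(1), Lemma 5.3(1) and Lemma 5.1. ∎

**Theorem 6.3 (No rare neurons).** Consider networks of unlimited width with no rare neurons.

1. If $\ln S/\ln d\to\infty$, those with $\tau\le S$ have threshold $\exp(\sqrt{d\ln S})$.
2. If $S=d^{O(1)}$, those with $\tau\le S$ generalize when $n\ge\exp(C\sqrt{d\ln d})$, where $C$ depends on the exponent in $S$.
3. Those with $\lambda\le S$ fail whenever $e^{\epsilon d}\le n\le e^{0.45d}$.

*Proof.* Parts 1 and 2 follow from Lemma 4.4(2), Corollary 5.6 and Lemma 5.1. In Part 1, both $\ln S$ and $\sqrt{d\ln d}$ are $o(\sqrt{d\ln S})$. Part 3 follows from Corollary 5.5 and Lemma 5.1. ∎

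Deleting neurons never increases $\tau$. So Parts 1 and 2 apply to any network with $\tau\le S$ after its rare neurons are pruned. Pruning may raise the training error, but that increase can be observed.

**Theorem 6.4 (Polynomial width).** Let $d\le m\le d^{O(1)}$. All networks of width $m$ generalize when $n/(md\ln d)\to\infty$. When $n\le md/\ln^5d$, even the subclass with $\lambda=\tau=1$ fails.

*Proof.* Combine parameter counting, Lemma 5.3(2) and Lemma 5.1. ∎

**Remark 6.5.** All four theorems hold for every nondegenerate Gaussian with $\mathbb E|X|^2\le d^{O(1)}$. The proofs use the Hessian only through Lemma 4.1, Lemma 5.1 and (6). The two lemmas are unaffected by an invertible affine change of the inputs. In (6), the factor $9d$ becomes $d^{O(1)}$.

## 7 Discussion and Limitations

On Gaussian inputs, the guarantee given by flatness changes abruptly from none to complete as the sample size grows. For the trace, the change occurs when the convex hull of the sample starts to cover the distribution. For the top eigenvalue, it occurs exponentially later. The scale $e^{\sqrt d}$ in Theorem 6.3 comes from half-spaces at distance about $d^{1/4}$ from the origin. These also underlie Nazarov's convex sets of nearly maximal Gaussian surface area [Naz03].

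Our results concern the worst minimum in each class. They show what stability alone can certify, and do not show that training from a random start reaches the bad minima. We clip predictions, and Theorems 6.1–6.3 determine $\ln n^*$ only up to a factor $1+o(1)$. The constants are specific to Gaussian inputs. We have not determined the trace threshold at finite exponential width, or the exact top-eigenvalue threshold without rare neurons.

## Appendix

**Roadmap.** Appendix A proves the uniform convergence bound. Appendix B builds the null-space ghost. Appendix C bounds the exponents of the cascade. Appendix D treats polynomial width.

## A Proof of Lemma 4.2

The loss is at most 4, and whp both $P(T^c)$ and $P_n(T^c)$ are $o(1)$. So we may multiply the loss by $\mathbf 1_T$.

On $T$, neurons with $b_r\ge\rho$ vanish. Raising a threshold $b_r<-\rho$ to $-\rho$ changes the network on $T$ by a constant and leaves $\omega(b_r)$ unchanged. So on $T$ we can write $f_\theta=a+g$. Here $a$ is a constant, and $g$ lies in $\Delta$ times the symmetric convex hull of
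$$\mathcal D=\Big\{\mathbf 1_T\,\sigma(\langle v,\cdot\rangle-b)/\omega(b):\ |v|=1,\ |b|\le\rho\Big\}.$$

On $T$ we have $\sigma(\langle v,x\rangle-b)=\int_b^\rho\mathbf 1\{\langle v,x\rangle>t\}\,dt$, and $\omega$ is nonincreasing. On the event of Fact 3.5, the Rademacher sum of every element of $\mathcal D$ is therefore at most $C\rho\,d\ln n$. Off that event it is at most $2\rho n$. So the class of functions $g$ has Rademacher complexity at most $C\Delta d^{3/2}\ln n$.

The loss is 4-Lipschitz in the prediction. For fixed $a$, symmetrization, contraction and McDiarmid's inequality bound the largest gap by
$$C\Delta d^{3/2}\ln n+C\sqrt{(\ln n)/n}$$
with probability at least $1-n^{-4}$.

Since $|g|\le2\rho n$ and predictions are clipped, it suffices to consider $|a|\le2\rho n+1$. A union bound over a grid of spacing $1/n$ in this range finishes the proof. ∎

## B Proof of Lemma 5.4

Let $b=\sqrt{ud}$. By Fact 3.3(1), there is $D_0=d^{O(1)}e^{O(u\xi d)}\ge1$ such that, for every $x\in T_0$,
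$$\frac1{D_0Q}\le\Pr_v\big[\langle v,x\rangle>b+d^{-1/2}\big]\le\Pr_v\big[\langle v,x\rangle>b\big]\le\frac{D_0}Q .$$
Take $D=d^5D_0^4$, and let $\phi(x)=(\sigma_r(x))_{r\le N}$. By the Chernoff bound, whp
$$|\phi(X)|^2\ge V:=\frac N{2dD_0Q}.$$

**Correlations.** Let $q(x,x')$ be the probability that a random neuron fires on both $x$ and $x'$. Set $q=0$ unless both points lie in $T_0$. Then $q\le D_0/Q$. For independent $X,X'\sim P$, we also have $\mathbb E\,q(X,X')\le(D_0/Q)^2$.

Suppose the directions of $x$ and $x'$ have inner product at most $0.9$. Their sum has squared norm at most $3.8$. Adding the two firing conditions gives
$$q(x,x')\le\mu\Big(\frac{4u}{3.8(1+\xi)}\Big)\le\mu(1.05u).$$
The inner product exceeds $0.9$ with probability $\mu(0.81)\le\mu(1.05u)$. By convexity of $c$, $\mu(1.05u)\le CQ^{-1.05}$. Hence
$$\mathbb E\,q(X,X')^2\le C(D_0/Q)^2Q^{-1.05}.$$

Let $G=P[\phi\phi^\top\mathbf 1_{T_0}]$. The entries of $\phi$ are at most $\sqrt{2d}$ on $T_0$. So $G_{rr}\le2dD_0/Q$, and $\mathbb E\,G_{rr'}^2\le4d^2\,\mathbb E\,q(X,X')^2$ for $r\ne r'$. Therefore
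$$\mathbb E\|G\|_F^2\le Cd^2(D_0/Q)^2\big(N+N^2Q^{-1.05}\big).$$

**Projection.** Let $\Pi$ be the orthogonal projection onto the span of $\phi(x_1),\dots,\phi(x_n)$. Then
$$P\big[|\Pi\phi|^2\mathbf 1_{T_0}\big]=\operatorname{tr}(\Pi G)\le\sqrt n\,\|G\|_F.$$
The expectation of the right side is at most
$$CV\,d^2D_0^2\sqrt{n/N+nQ^{-1.05}}=o(V).$$
By Markov's inequality, whp $|\phi(X)-\Pi\phi(X)|^2\ge V/2$.

**Weights.** Let $\zeta$ be a standard Gaussian vector in $\mathbb R^N$, and put
$$\beta=dV^{-1/2}(\zeta-\Pi\zeta),\qquad g=\langle\beta,\phi\rangle.$$
Then $g$ vanishes on the sample. Given the data, the directions and $X$, the value $g(X)$ is a centered Gaussian, and whp its variance is at least $d^2/2$. So $|g(X)|\ge2$ whp. By Markov's inequality, $g$ is whp a ghost.

Each coordinate of $\zeta-\Pi\zeta$ has variance at most 1, and $N\le e^d$. So whp all coordinates are at most $d$ in absolute value. Then $|\beta_r|\le d^2V^{-1/2}\le D\sqrt{Q/N}$. ∎

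## C Proof of Claim 5.7

For $\gamma\ge0$ and $j\ge0$, define
$$e_j(\gamma)=c(u_0)-\gamma u_0+j\Big(\alpha-\frac{u_0}2\Big)-\frac12\sum_{l=1}^j\ln(l+2\gamma).$$
We have $\alpha-u_0/2<0.509<\frac12\ln3$. Hence $e_j(\gamma)<e_{j-1}(\gamma)$ whenever $j+2\gamma\ge3$.

We first show that for all $k\ge1$ and $\gamma\ge0$,
$$\Lambda_k(s)\le\max\Big\{c(u_0)-I(s),\ \gamma s+\max_{j\ge1}e_j(\gamma)\Big\}.\tag{9}$$
Since $c(u_0)\le\gamma s+e_0(\gamma)$ for $s\ge u_0$, inequality (9) implies
$$\Lambda_k(s)\le\gamma s+\max_{j\ge0}e_j(\gamma).\tag{10}$$
Inequality (10) also holds for $k=0$.

For the induction step, write
$$\Lambda_k(s)=\max\Big\{\alpha-I(s)+h_{k-1}(s),\ \sup_{u<s}\big[\alpha+\Lambda_{k-1}(u)-J(u,s)\big]\Big\}.$$
The first entry is $c(u_0)-I(s)$ if $k=1$, and $\Lambda_{k-1}(s)$ otherwise. For the second entry, use (10) at $\gamma+\frac12$ and then (2). This bounds it by
$$\gamma s+\alpha-\tfrac12\ln(1+2\gamma)+\max_{j\ge0}e_j(\gamma+\tfrac12)=\gamma s+\max_{j\ge1}e_j(\gamma),$$
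which proves (9).

**Part (a).** By concavity, $\psi(u)\ge u_0\psi(1)>c(u_0)+0.02$ for $u\ge u_0$. This covers $k=0$ and the first branch of (9).

For the second branch, let $z$ attain the minimum in $\psi(u)$, and take $\gamma=(1+z)/2$. The maximum over $j\ge1$ is at $j=1$, and
$$\gamma u+e_1(\gamma)=\psi(u)+\alpha-\Phi(z),$$
where
$$\Phi(z)=-c(u_0)+\frac{(2+z)u_0}2+\frac12\ln(2+z)+\ln\frac{1+z}{2\sqrt z}.$$
The function
$$2z\Phi'(z)=u_0z+\frac z{2+z}+\frac{2z}{1+z}-1$$
is increasing and vanishes at $z=\sqrt2-1$. So $\Phi\ge\Phi(\sqrt2-1)=\ln\kappa\ge\alpha+\delta$.

**Part (b).** Inequality (1) with $\gamma=0.88$ gives $c(u/4)\ge0.22u-0.0974$. Use (10) with $\gamma=0.22$. The maximum is attained at some $j\le2$, and
$$e_0(0.22)\le0.3119,\qquad e_1(0.22)\le\alpha-0.1633,\qquad e_2(0.22)\le2\alpha-0.9022 .$$
Since $0.45\le\alpha<0.8013$, we get
$$\Lambda_k(u)-c(u/4)\le\max\{0.4093,\ \alpha-0.0659,\ 2\alpha-0.8048\}\le\alpha-0.003 .$$

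**Part (c).** The value $h_k(s)$ is the maximum of $h_0<0$ and a supremum of terms $\Lambda_l(u)-c(u/s)$ with $l<k$ and $u<s$. By (b), each such term is at most $\alpha-\delta$. This proves (c) for $s\ge1.61$, since then $s/2>\alpha$.

For $u_0\le s\le1.61$, use (a), $\psi(u)\le u$ and $c(y)\ge y-0.154$. Each term is then at most
$$u-u/s+0.154\le(s-1)_++0.154\le s/2-0.04 .$$

**Part (d).** Take $\gamma=2$ in (9). The maximum over $j\ge1$ is $e_1(2)<-1.02$. ∎

## D Proof of Lemma 5.3, Part 2

We need half-spaces of mass about $1/m$ that miss the sample. Finding one is the negative perceptron problem [MZZ24]. We give a direct construction, because we also need the half-spaces to cover most of $P$.

Let $\ell=\ln d$, and choose $b$ with $p(b)=\ell/m$. Then $b=\Theta(\sqrt\ell)$. Constants below may depend on the exponent in $m\le d^{O(1)}$.

**One neuron.** Draw a uniform unit vector $v$, and let $F=\{i:\langle v,x_i\rangle>b-1/b\}$. With probability $1-o(1/m)$,
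$$|F|\le C(np(b)+\ell)\le Cd/\ell^4\qquad\text{and}\qquad\max_i\langle v,x_i\rangle\le C_1\sqrt\ell .$$
The projections of the $x_i$ onto $v^\perp$ are independent of the values $\langle v,x_i\rangle$. With probability $1-e^{-\Omega(d)}$, those indexed by $F$ form a matrix with least singular value at least $\sqrt d/2$.

Let $w\perp v$ be the shortest vector with $\langle w,x_i\rangle=-C_1\sqrt\ell$ for all $i\in F$. Then $|w|^2\le C\ell|F|/d\le C\ell^{-3}$.

For $i\notin F$, the variable $\langle w,x_i\rangle$ is conditionally Gaussian with variance $|w|^2$, and so is $\langle w,X\rangle$. Each has absolute value below $1/b$, except with probability $e^{-\Omega(\ell^2)}$. On these events, the neuron $\sigma(\langle v+w,x\rangle-b)$ is strictly inactive on the whole sample. It outputs at least $1/b$ at $X$ whenever $\langle v,X\rangle>b+2/b$.

**Covering.** Fix $x\in T_0$. Write $v=\zeta/|\zeta|$ for a standard Gaussian $\zeta$, with first coordinate along $x$. Since $b^2\xi\to0$, for large $d$ we have $\langle v,x\rangle>b+2/b$ on the event
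$$b+2.5/b<\zeta_1<2b,\qquad\sum_{i\ge2}\zeta_i^2\le(1+\xi)d .$$
By Fact 3.3, this event has probability at least $p(b)/C$.

Repeat the construction with $m$ independent directions. All $m$ neurons are whp inactive on the sample. With probability $1-e^{-\ell/C}-o(1)$, one of them outputs at least $1/b$ at $X$. Their sum, multiplied by $2b$, is the required ghost. ∎
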